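# Joint law of sparsity and margin error of optimal kernel machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk proved that the expected fraction of support vectors of a kernel machine trained on $l$ examples equals the expected margin error of the machine trained on $l-1$ examples. We ask what else can be said about these two quantities. We consider machines with an analytic kernel, a convex cost and no bias term, trained on data with a density, with $l$ below the dimension of the feature space. We show that the number of support vectors and the true margin error are jointly distributed exactly as the count and the time at which a scan of $l$ uniform points of $[0,1]$ is stopped. Conversely, we construct support vector classifiers which imitate prescribed stopping rules, using distributions and dimensions that depend on $l$. It follows that the possible rescaled limit laws are precisely those of a stopped Brownian bridge. In particular, at equal sample sizes the worst-case discrepancy in Kowalczyk's identity and in Vapnik's bound is $(0.369\ldots+o(1))/\sqrt l$. The worst-case mean squared error of the leave-one-out estimator of the margin error is $(0.427\ldots+o(1))/l$.

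## 1 Introduction

The number $S$ of support vectors of a kernel machine trained on $l$ examples carries information about its accuracy. Vapnik's bound [19] says that $\mathbf E S/l$ dominates the expected classification error of the optimal hyperplane trained on $l-1$ examples. Kowalczyk [14] turned this into an identity for a wide class of machines. If $R^{(l)}$ is the probability that a new example incurs positive cost, called the *true margin error*, then

$$\mathbf E R^{(l-1)}=\mathbf E S^{(l)}/l. \tag{1}$$

The identity concerns means only, and its two sides refer to different sample sizes. A user holds a single trained machine, and would like to know how its own $S$ and $R$ are related.

Later work has given tail bounds. Stable compression yields upper bounds on the error in terms of $S$ [1, 11]. Campi and Garatti [5, 6] confined $R-S/l$ to a two-sided band of width $O(\sqrt{\log l/l})$, and recently obtained estimates of order $l^{-1/2}$ [10]. Calafiore [2] expressed the moments of $R$ given $S$ through the laws of $S$ at larger sample sizes.

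The closest result is also due to Calafiore [3]. For a class of decision rules which includes convex programs, he found the exact worst-case probability that the risk exceeds a prescribed nondecreasing function of the support size. It is a boundary crossing probability for uniform order statistics, and linear programs approach it.

Here we describe the joint law itself. Firstly, we show that $(S,R)$ always has the law of a stopped uniform counting process. Secondly, we show that support vector classifiers, with any given margin cost, reproduce sufficiently sparse stopping rules almost exactly, and all stopping rules in the Brownian limit. Asymptotic worst-case questions about $S$ and $R$ thus become optimal stopping problems. Solving two of them gives the constants in the abstract.

Section 2 contains the statements and proofs. Section 3 discusses their scope.

## 2 Main results

Let $z_i=(x_i,y_i)\in X\times Y$, $i=1,2,\dots$, be iid with law $P$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$. For a finite set $B$ of indices, $f_B$ denotes the unique minimizer over $\mathcal H$ of

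$$\sum_{i\in B}c\big(x_i,y_i,y_i-f(x_i)\big)+\frac\lambda2\|f\|_{\mathcal H}^2, \tag{2}$$

and $J(B)$ denotes the minimum value.

**Standing assumptions.** A *problem* $(X,k,c,\lambda,P)$ is *admissible* for the sample size $l$ if the following hold.

1. The set $X\subset\mathbb R^n$ is open and connected, $Y\subset\mathbb R$, the kernel is real analytic, and $x_i$ has a density.
2. The cost $c(x,y,\xi)\in[0,\infty)$ is measurable, convex in $\xi$, and zero at $\xi=0$.
3. The constant $\lambda>0$ belongs to the problem and does not vary with the sample.
4. $1\le l<\dim\mathcal H$.

This is the setting of [14] with the bias switched off and a strict inequality in item 4. We do not require a differentiable cost, so the hinge cost is included.

A function $f$ minimizes (2) if and only if it can be written as

$$f=\sum_{i\in B}\alpha_i k(x_i,\cdot),\qquad \lambda\alpha_i\in\partial_\xi c\big(x_i,y_i,y_i-f(x_i)\big). \tag{3}$$

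An example is a *margin error* of $f$ if its cost is positive. Equivalently, its subdifferential in (3) does not contain $0$. We write $R[f]$ for the $P$-probability of a margin error and put $\operatorname{supp}B=\{i\in B:\alpha_i\ne0\}$. For $B=\{1,\dots,l\}$ we set $S=S^{(l)}=|\operatorname{supp}B|$ and $R=R^{(l)}=R[f_B]$.

### 2.1 Stopping Representation Theorem

Call $B$ *irreducible* if $\operatorname{supp}B=B$. The empty set is irreducible, with $f_\emptyset=0$.

**Lemma 2.1.** *With probability 1 the following hold for all index sets of size at most $l$.*

*(a) The coefficients in (3) are unique.*

*(b) If $B\subset A$, then $\operatorname{supp}A\subset B$ if and only if no example of $A\setminus B$ is a margin error of $f_B$. In that case $f_A=f_B$.*

*(c) If $B\ne B'$ are irreducible and $J(B)\ge J(B')$, then some example of $B\setminus B'$ is a margin error of $f_{B'}$.*

**Proof.** Let $L\subset\mathcal H$ be a subspace of dimension at most $l$. Some finite combination $g\neq0$ of kernel functions is orthogonal to $L$. If $k(x,\cdot)\in L$ then $g(x)=0$, and the zeros of the analytic function $g$ form a null set. Hence $k(x_i,\cdot)$ almost surely avoids any such subspace determined by the other examples. This gives linear independence, and (a).

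If $\operatorname{supp}A\subset B$, then $f_A$ satisfies (3) for $B$, and the examples of $A\setminus B$ have zero cost. Conversely, if these examples have zero cost under $f_B$, then the coefficients of $f_B$, extended by zeros, satisfy (3) for $A$. This proves (b).

Suppose (c) fails. Then the objective (2) for $B$, evaluated at $f_{B'}$, is at most $J(B')\le J(B)$. So $f_B=f_{B'}$. After exchanging the names of the two sets if necessary, pick $i\in B\setminus B'$. Since $\alpha_i\neq0$, the function $k(x_i,\cdot)$ lies in the span of $f_{B'}$ and the $k(x_s,\cdot)$, $s\in B\setminus\{i\}$. This has probability 0. Q.E.D.

Parts (a) and (b) adapt Theorem 2.2 and Lemma 2.3 of [14]. By (b), an example is a support vector exactly when it is a margin error of the machine trained without it. So $S/l$ is the leave-one-out estimator of the margin error, and (1) follows.

For $0\le j\le l$ define a measure on $[0,1]$ by

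$$\mu_j(\,\cdot\,)=\operatorname{Prob}\big[\{1,\dots,j\}\text{ is irreducible and }R[f_{\{1,\dots,j\}}]\in\cdot\,\big].$$

It does not depend on $l$. By (b), a set $B$ is the support of the sample exactly when it is irreducible and none of the other examples is a margin error of $f_B$. This gives a formula familiar from scenario optimization [4], in which $0^0=1$:

$$\operatorname{Prob}[S^{(l)}=j,\ R^{(l)}\in dr]=\binom lj(1-r)^{l-j}\mu_j(dr). \tag{4}$$

The next lemma gives further constraints on the $\mu_j$. It uses the skew Bollobás theorem of Frankl [9] and Kalai [12]:

*Let $(A_s,A'_s)$, $s=1,\dots,m$, be pairs of disjoint sets with $|A_s|=j$ and $|A'_s|=v$. If $A_s\cap A'_t\ne\emptyset$ whenever $s<t$, then $m\le\binom{j+v}j$.*

**Lemma 2.2.** *For $0\le j\le l$ and $u\in[0,1]$,*

$$D_j(u):=u^j-\sum_{i=0}^j\binom ji\int_{[0,u]}(u-r)^{j-i}\mu_i(dr)\ \ge\ 0. \tag{5}$$

*Moreover $D_j(1)=0$.*

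**Proof.** The equality says that the probabilities (4) for sample size $j$ sum to 1.

For the inequality, take any $u>0$, draw $M$ examples and let $v=\lfloor uM\rfloor$. For $B\subset\{1,\dots,M\}$, let $V(B)$ consist of the indices outside $B$ whose examples are margin errors of $f_B$. List the irreducible sets with $|B|\le j$ and $|V(B)|\le v$ in order of nonincreasing $J(B)$.

To each listed $B$ attach a set $F_B$ of $(j-|B|)+(v-|V(B)|)$ new symbols. Replace $B$ in the list by all the pairs

$$\big(B\cup A,\ V(B)\cup(F_B\setminus A)\big),\qquad A\subset F_B,\quad |A|=j-|B|.$$

Each pair consists of disjoint sets of sizes $j$ and $v$. Two pairs with the same $B$ satisfy the intersection condition, because neither of two distinct sets $A$ of equal size contains the other. Pairs with different $B$ satisfy it by Lemma 2.1(c). Therefore, with probability 1,

$$\sum_{B\text{ listed}}\binom{j-|B|+v-|V(B)|}{j-|B|}\le\binom{j+v}{j}.$$

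Take expectations, group the sets by their size $i$, and multiply by $j!/M^j$. For $B=\{1,\dots,i\}$ we have $|V(B)|/M\to R[f_B]$ almost surely as $M\to\infty$. Fatou's lemma gives

$$\sum_{i=0}^j\binom ji\int_{[0,u)}(u-r)^{j-i}\mu_i(dr)\le u^j .$$

This holds for all $u>0$, including $u>1$. Taking limits from the right in $u$ gives (5). Q.E.D.

A *deadline rule* is a sequence of nondecreasing functions $d_j:[0,1]\to[0,1]$, $j\ge0$, with $d_j(s)\ge s$. Let $U_1<\dots<U_l$ be the ordered values of $l$ independent uniform points of $[0,1]$. Put $U_0=0$, $U_{l+1}=\infty$ and $N_l(t)=\#\{1\le i\le l:U_i\le t\}$.

We scan $[0,1]$ from the left. On meeting the $j$th point we set the deadline $d_j(U_j)$, and we stop there unless another point has arrived. Formally,

$$K=\min\{j\ge0:U_{j+1}>d_j(U_j)\},\qquad \tau=d_K(U_K).$$

Then $K=N_l(\tau)$, and $\min(\tau,t)$ is determined by the points in $[0,t]$.

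**Theorem 2.3.** *For every problem there is a deadline rule such that, for every $l$ for which the problem is admissible, $(S^{(l)},R^{(l)})$ has the same law as $(K,\tau)$.*

**Proof.** We treat $D_j$ as the occupation density of a scan which has not yet stopped, in the spirit of Rost [17].

Let $\nu_0$ be the unit mass at 0, and let $\nu_j(ds)=jD_{j-1}(s)\,ds$ for $1\le j<\dim\mathcal H$. These are nonnegative measures by Lemma 2.2. Integrating (5) and using $j\binom{j-1}i=(j-i)\binom ji$, we get

$$\nu_j[0,u]-\mu_j[0,u]=D_j(u). \tag{6}$$

This also holds for $j=0$. In particular $\nu_j$ and $\mu_j$ have equal total mass.

Put $d_0(s)=\max(s,R[0])$, so that $d_0$ carries $\nu_0$ to $\mu_0$. For $j\ge1$ the measure $\nu_j$ has no atoms. Hence the nondecreasing map

$$q_j(s)=\min\{u\in[0,1]:\mu_j[0,u]\ge\nu_j[0,s]\}$$

carries $\nu_j$ to $\mu_j$. If $q_j(s)<s$, then (5) and (6) give $\nu_j[0,q_j(s)]\ge\nu_j[0,s]$. So $s$ is the right endpoint of a nontrivial $\nu_j$-null interval, and such points form a $\nu_j$-null set. Thus $d_j(s):=\max(s,q_j(s))$ also carries $\nu_j$ to $\mu_j$. Any remaining $d_j$ are chosen arbitrarily.

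Consider $j!$ times Lebesgue measure on

$$\{0=s_0<s_1<\dots<s_j\le1:\ s_{i+1}\le d_i(s_i)\text{ for }0\le i<j\},$$

and let $\rho_j$ be its image under the coordinate $s_j$. We claim that $\rho_j=\nu_j$. This holds for $j=0$. If it holds for $j$, then for almost every $u$ the density of $\rho_{j+1}$ is

$$(j+1)\,\nu_j\{s:s<u\le d_j(s)\}=(j+1)\big(\nu_j[0,u)-\mu_j[0,u)\big)=(j+1)D_j(u).$$

This proves the claim.

The event $K=j$ means that the first $j$ points meet their deadlines and the other $l-j$ points exceed $d_j(U_j)$. Since $d_j$ carries $\rho_j$ to $\mu_j$,

$$\operatorname{Prob}[K=j,\ \tau\in dr]=\binom lj(1-r)^{l-j}\mu_j(dr).$$

This agrees with (4). Q.E.D.

**Corollary 2.4.** *For every admissible problem, $|S/l-R|$ is stochastically dominated by the Kolmogorov–Smirnov statistic $\sup_t|N_l(t)/l-t|$. In particular, for $a>0$,*

$$\operatorname{Prob}\big[\sqrt l\,|S/l-R|>a\big]\le2e^{-2a^2}. \tag{7}$$

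**Proof.** Use $K=N_l(\tau)$. The tail bound for the Kolmogorov–Smirnov statistic is Massart's [16]. Q.E.D.

The corresponding one-sided statement for $R-S/l$ is due to Calafiore [3].

### 2.2 Machines with a prescribed stopping rule

A *margin cost* is a convex function $\varphi:\mathbb R\to[0,\infty)$ which vanishes exactly on $(-\infty,0]$. Examples are $\varphi(\xi)=\xi_+^p$, $p\ge1$. An *SVM problem* has $X=\mathbb R^n$, $Y=\{\pm1\}$, $c(x,y,\xi)=\varphi(y\xi)$ and a smooth, compactly supported density. Its kernel is either linear, $k=x\cdot x'$, or Gaussian, $k=\exp(-\|x-x'\|^2/\sigma)$ with a given $\sigma>0$. We call $1-yf(x)$ the *slack* of $(x,y)$ and put $R_{clas}[f]=\operatorname{Prob}[yf(x)<0]\le R[f]$.

Our tool is a network of rectified linear units in which a unit operates only if it has been sampled. A *network* with $n$ units is an array of reals $a_{ji}$, $1\le i<j\le n$. Given $T\subset\{1,\dots,n\}$, its inputs $p_j$ and outputs $h_j$ are defined recursively by

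$$p_j=1+\sum_{i<j}a_{ji}h_i,\qquad h_j=\begin{cases}(p_j)_+,&j\in T,\\0,&j\notin T.\end{cases} \tag{8}$$

Geometrically decreasing weights were used to embed circuits in quadratic programs in [8]. The linear limit of the Gaussian kernel used below is that of Keerthi and Lin [13].

**Lemma 2.5.** *Fix a network, a margin cost, an integer $l$, and the linear or a Gaussian kernel on $\mathbb R^n$. There are $\lambda>0$ and disjoint balls $Q_{j,y}\subset\mathbb R^n$, for $1\le j\le n$ and $y=\pm1$, with the following property.*

*Say that $(x,y)$ has type $j$ if $x\in Q_{j,y}$. Take any training sequence of at most $l$ examples of these types, and let $T$ be its set of types. In the Gaussian case assume that type 1 occurs with both labels. Then, under the minimizer of (2), the slack of every example of type $j$ differs from $p_j-h_j$ by less than $1/2$, for every $j$.*

**Proof.** *Point masses.* Let $e_j$ be the standard basis. For $\delta>0$ put

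$$u_j=\delta^{-j}e_j-\sum_{i<j}a_{ji}\delta^{-i}e_i .$$

These vectors are linearly independent. First let the examples of type $j$ be exactly $(yu_j,y)$, and minimize

$$\sum_s\varphi\big(1-y_s(w\cdot x_s+b)\big)+\tfrac12\|w\|^2. \tag{9}$$

For the linear kernel we set $b=0$. For the Gaussian kernel we let $b$ be free.

Write $w_j=\delta^jg_j$ and $P_j(g)=1+\sum_{i<j}a_{ji}g_i$. The slack of $(yu_j,y)$ is $P_j(g)-g_j-yb$. We claim that $(g,b)\to(h,0)$ as $\delta\to0$, for any choice of minimizers.

At $(g,b)=(h,0)$ all training costs vanish, so the minimum of (9) is at most $\frac12\sum_j\delta^{2j}h_j^2$. Hence every training slack is at most $o(1)$. If $b$ is free, then $h_1=1$, and the same bound gives $g_1^2\le1+O(\delta^2)$. The two labels of type 1 give $1-g_1+|b|\le o(1)$. Thus $b\to0$ in both cases.

Optimality in $w$ gives $w=\sum_j\delta^{2j}\theta_ju_j$, where $\delta^{2j}\theta_j\ge0$ is a sum of subgradients of $\varphi$ at the training slacks of type $j$. In coordinates,

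$$g_j=\theta_j-\sum_{m>j}a_{mj}\delta^{2(m-j)}\theta_m=\theta_j+O(\delta^2\|\theta\|).$$

If $\theta_j>0$, then some training example of type $j$ has nonnegative slack, so $j\in T$ and $g_j\le P_j(g)+|b|$. Consequently, for every $j$ and a constant $C$ independent of $\delta$,

$$0\le\theta_j\le C(1+\theta_1+\dots+\theta_{j-1})+O(\delta^2\|\theta\|).$$

Induction on $j$ gives $\|\theta\|\le O(1)+O(\delta^2\|\theta\|)$. So $\theta$ is bounded and $g-\theta\to0$.

Every limit point $g$ is therefore nonnegative and vanishes outside $T$. For $j\in T$ it satisfies $g_j\ge P_j(g)$, with equality if $g_j>0$. These conditions are the recursion (8), which proves the claim.

There are finitely many training sequences of point masses. We fix $\delta$ so that, for all of them and all minimizers, every slack is within $1/4$ of $p_j-h_j$.

*Linear kernel.* Take $\lambda=1$ and balls centred at the $yu_j$. As their radius tends to 0, the minimizers stay bounded and every limit point minimizes (9) for the point masses. So a small enough radius works.

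*Gaussian kernel.* Take $\lambda=2\eta^2/\sigma$ and balls of radius $\eta^2$ centred at the $\eta yu_j$, and let $\eta\to0$. In multi-index notation the elements of $\mathcal H$ are

$$f(x)=e^{-\|x\|^2/\sigma}\sum_\omega f_\omega x^\omega,\qquad \|f\|_{\mathcal H}^2=\sum_\omega\omega!\,(\sigma/2)^{|\omega|}f_\omega^2 .$$

For the minimizer, let $b$ be the constant coefficient and let $w$ be $\eta$ times the vector of linear coefficients. Comparison with $f=0$ gives

$$\|w\|^2\le\lambda\|f\|_{\mathcal H}^2\le2l\varphi(1).$$

Thus $\|f\|_{\mathcal H}=O(1/\eta)$. By the Cauchy–Schwarz inequality, $f(\eta x)=b+w\cdot x+O(\eta)$ uniformly for bounded $x$. The training costs are bounded and both labels occur, so $b$ is bounded.

Along a sequence on which $(w,b)$ converges, the lower limit of the minimum of (2) is at least the value of (9) at the limit. On the other hand, for any $(w',b')$, the value of (2) at $e^{-\|x\|^2/\sigma}(b'+w'\cdot x/\eta)$ tends to the value of (9) at $(w',b')$. So every limit point minimizes (9), and a small enough $\eta$ works. Q.E.D.

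To obtain an SVM problem, we give each type a probability, divide it equally between the two labels, and spread it smoothly over the balls. The problem is admissible if $n>l$. Under the conditions of Lemma 2.5 the following hold with probability 1.

- (i) If $p_j\le-1$, no example of type $j$ is a margin error or a support vector.
- (ii) If $p_j\ge1$ and $j\notin T$, every example of type $j$ is a margin error. If moreover $p_j\ge2$, every such example is misclassified.
- (iii) If $p_j\ge1$ and type $j$ occurs exactly once in the sample, that example is a support vector.

Facts (i) and (ii) are read from the slacks. For (iii), remove the example. This leaves $p_j$ unchanged, so (ii) and Lemma 2.1(b) apply.

Our first converse to Theorem 2.3 concerns sparse rules at a fixed sample size. In an SVM problem $R[0]=1$, so we consider rules with $d_0(0)=1$.

**Theorem 2.6.** *Let $1\le m\le\sqrt l/2$. Take a deadline rule with $d_0(0)=1$ and $d_m(s)\equiv s$, so that $1\le K\le m$. For every margin cost and every $\epsilon>0$ there are an admissible SVM problem with this cost and linear kernel, and a coupling, such that*

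$$\operatorname{Prob}\big[S=K\text{ and }|R-\tau|\le\epsilon\big]\ge1-e^{-\sqrt l/2}.$$

**Proof.** Let $n>l$ be a large multiple of $m$. The units are the pairs $(j,t)$ with $0\le j<m$ and $t\in\{1/n,2/n,\dots,1/m\}$. They are ordered lexicographically, and each has probability $1/n$. We call $j$ the row of the unit. Put

$$p_{0,t}=1-2\sum_{s<t}h_{0,s},$$

$$p_{j,t}=1-2\sum_s h_{0,s}+2\sum_{s:\ s<t\le d_j(s)}h_{j-1,s}-2\sum_{s<t}h_{j,s}\qquad(j\ge1).$$

Suppose row 0 contains a sampled unit. By induction, every input is either $1$ or at most $-1$, and each row has at most one nonzero output, equal to 1. The units with input 1 are those visited by the following scan.

Go along row 0 up to its first sampled unit $(0,s_1)$. Having found $(j-1,s_j)$ with $j<m$, go through the units $(j,t)$ with $s_j<t\le d_j(s_j)$, up to the first sampled one $(j,s_{j+1})$. Stop if there is none, or when $s_m$ has been found.

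The scan never visits a unit twice, and its $i$th unit has $t=i/n$. The occupation numbers of the units are multinomial with equal probabilities. We can therefore couple the training sample with $U_1,\dots,U_l$ so that the $i$th visited unit contains as many examples as there are points in $((i-1)/n,i/n]$.

Almost surely, for $1\le j<m$, the monotone function $d_j$ is continuous at $U_j$, and $U_{j+1}\ne d_j(U_j)$. Fix such points with $U_m<1/m$. For all large $n$ the scan finds exactly $K$ sampled units, each containing one example. The total probability of the visited units tends to $\tau$. By (i)–(iii), $S=K$, and $R$ is within $l/n$ of that total probability.

So the upper limit of the failure probability, as $n\to\infty$, is at most $\operatorname{Prob}[N_l(1/m)<m]$. This binomial variable has mean $l/m\ge\max(4m,2\sqrt l)$. Chernoff's inequality bounds the probability by $e^{-9l/(32m)}<e^{-\sqrt l/2}$. Q.E.D.

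### 2.3 Characterization of the limit laws

Let $W$ be a standard Brownian bridge on $[0,1]$, and let $\tau$ be a random variable in $[0,1]$. We call $(W,\tau)$ a *stopped bridge* if, for every $t<1$, the process

$$W_s-\frac{1-s}{1-t}W_t,\qquad t\le s\le1, \tag{10}$$

is independent of the pair $\big(W|_{[0,t]},\min(\tau,t)\big)$. This includes all stopping times of $W$, and allows extra randomization. Let $\mathcal B$ be the set of laws of $(\tau,W_\tau)$ for stopped bridges.

A *simple rule* consists of times $t_i=i/m$ and sets $A_1,\dots,A_{m-1}$, each a finite union of bounded intervals. It stops at the first $t_i$ with $W_{t_i}\in A_i$, or at time 1 if there is none.

**Lemma 2.7.** *The laws given by simple rules are dense in $\mathcal B$ for weak convergence.*

**Proof.** Replace $\tau$ by the first grid point $\tau'$ strictly larger than $\tau$, with $\tau'=1$ if $\tau=1$. By continuity of $W$, it suffices to approximate the law of $(\tau',W_{\tau'})$ for fixed $m$.

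For $1\le i<m$ let $g_i$ be the subprobability density of $W_{t_i}$ on $\{\tau'\ge t_i\}$. Let $\pi_ig_i$ be its density on $\{\tau'=t_i\}$, where $0\le\pi_i\le1$. The event $\{\tau'>t_i\}=\{\tau\ge t_i\}$ is determined by $\min(\tau,t_i)$. Hence, for $i+1<m$, the density $g_{i+1}$ results from applying the Gaussian transition density of the bridge to $(1-\pi_i)g_i$.

Divide $[-r,r]$ into intervals $I$ of length $1/r$. Let $A_i^r$ be the union of their initial subintervals of lengths $\int_I\pi_i$. As the integer $r$ grows, $1_{A_i^r}\to\pi_i$ weak-$*$ in $L^\infty$.

Let $g_i^r$ be the densities for this simple rule, so that $g_1^r=g_1$. Suppose $g_i^r\to g_i$ in $L^1$. Then $1_{A_i^r}g_i^r\to\pi_ig_i$ against every bounded measurable function, and likewise for the complements. Since the transition density is bounded, $g_{i+1}^r\to g_{i+1}$ pointwise, and the total masses converge. Scheffé's lemma gives convergence in $L^1$.

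By induction, the stopped measures converge at each $t_i<1$. The remaining mass sits at $(1,0)$. Q.E.D.

**Theorem 2.8.** *For each $l$ take a problem admissible for $l$, and consider*

$$\big(R,\ \sqrt l\,(S/l-R)\big). \tag{11}$$

*(a) The laws of (11) are tight, and all their limit points belong to $\mathcal B$.*

*(b) Fix a margin cost, and either the linear kernel or a Gaussian width $\sigma$. Every law in $\mathcal B$ is the limit of (11) for some sequence of admissible SVM problems with this cost and kernel. The dimension, the density and $\lambda$ may depend on $l$. The problems can be chosen so that $\mathbf E(R-R_{clas})=o(l^{-1/2})$ for training samples of both sizes $l$ and $l-1$.*

**Proof.** *Part (a).* Put $W^l_t=(N_l(t)-lt)/\sqrt l$. By Theorem 2.3, (11) has the law of $(\tau_l,W^l_{\tau_l})$ for some deadline rule. By Donsker's theorem, every subsequence of $(W^l,\tau_l)$ has a further subsequence converging in law to some $(W,\tau)$, where $W$ is a Brownian bridge. Since $W$ is continuous, (11) converges along it to $(\tau,W_\tau)$.

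For $W^l$ the process (10) equals

$$l^{-1/2}\Big(N_l(s)-N_l(t)-(l-N_l(t))\frac{s-t}{1-t}\Big).$$

Condition on the points in $[0,t]$, which determine $W^l|_{[0,t]}$ and $\min(\tau_l,t)$. The remaining points are independent and uniform on $(t,1]$, and their number divided by $l$ tends to $1-t$ in probability. By the multinomial central limit theorem, the conditional finite-dimensional laws of the displayed process converge in probability to nonrandom limits. So $(W,\tau)$ has the required independence.

*Part (b).* By Lemma 2.7 and a diagonal argument, it suffices to treat one simple rule. We build a network with $m$ blocks of $l^3$ *counting units* each, and with some *control units*. We describe it assuming that all control units are sampled.

Unit 1 is a control unit. Its output is 1, so every later input may be an arbitrary affine function of earlier outputs.

Every unit of block $i$ has input $4G_i-2$. Here $G_i\in\{0,1\}$ is a gate, and $G_1=1$. Let $C_i$ be half the sum of the outputs of blocks $1,\dots,i$. It is the number of sampled units in those of these blocks whose gate is 1.

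For $i<m$, the integers $C$ with $(C-lt_i)/\sqrt l\in A_i$ form a bounded number of disjoint integer intervals. On the integers, the indicator of such an interval $[a,a']$ is

$$(C-a+1)_+-(C-a)_+-(C-a')_++(C-a'-1)_+ .$$

After block $i$ we insert four control units per interval, computing these terms at $C=C_i$. The indicator $I_i$ of $(C_i-lt_i)/\sqrt l\in A_i$ is then a linear function of their outputs. One more control unit computes $G_{i+1}=(G_i-I_i)_+$. The number of control units is bounded independently of $l$.

The control units share probability $\epsilon=l^{-3/4}$ equally, and the counting units share the rest equally. Apply Lemma 2.5. With probability tending to 1:

- every control type occurs with both labels;
- there are at most $2\epsilon l$ control examples;
- no counting type occurs twice.

Let $Z_i$ be the number of training examples in blocks $1,\dots,i$. Let $i^*$ be the first $i<m$ with $(Z_i-lt_i)/\sqrt l\in A_i$, or $m$ if there is none. On the event above, the inputs are $2$ in blocks $1,\dots,i^*$ and $-2$ in the later blocks. The sampled counting types have total probability at most $l^{-2}$. Hence (i)–(iii) give

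$$S=Z_{i^*}+O(l^{1/4}),\qquad R=t_{i^*}+O(l^{-3/4}).$$

Since $\epsilon l=o(\sqrt l)$, the vector $((Z_i-lt_i)/\sqrt l)_{i\le m}$ converges in law to $(W_{t_i})_{i\le m}$. For $i<m$ the boundary of $A_i$ is a null set for $W_{t_i}$. So (11) converges to the law of the simple rule.

Finally, at either sample size $l$ or $l-1$, all control types occur with both labels except with probability $e^{-\Omega(l^{1/4})}$. When they do, every counting input is $\pm2$, and (i) and (ii) give $R-R_{clas}\le\epsilon+l^{-2}$. Q.E.D.

### 2.4 Leave-one-out estimator at equal sample sizes

Define

$$\psi_1(z)=\sqrt{\tfrac2\pi}\int_0^\infty e^{\theta z-\theta^2/2}\,d\theta,\qquad \psi_2(z)=\int_0^\infty\theta\cosh(\theta z)\,e^{-\theta^2/2}\,d\theta,$$

and let $\gamma_q=\max_{z>0}z^q/\psi_q(z)$ for $q=1,2$. Numerically, $\gamma_1=0.369\ldots$ and $\gamma_2=0.427\ldots$. These are the values of optimal stopping problems for the Brownian bridge solved by Shepp [18] and by Ekström and Wanntorp [7]. We include the short verification.

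**Corollary 2.9.** *Take suprema and infima over all problems admissible for $l$. As $l\to\infty$,*

$$\sqrt l\,\sup\mathbf E[R-S/l]\to\gamma_1,\qquad \sqrt l\,\inf\mathbf E[R-S/l]\to-\gamma_1,\qquad l\,\sup\mathbf E[(R-S/l)^2]\to\gamma_2 .$$

*The limits are the same over admissible SVM problems with any one margin cost and either choice of kernel, with $n$ and $\lambda$ unrestricted.*

**Proof.** By (7), every fixed power of $\sqrt l(S/l-R)$ is uniformly integrable over all $l$ and all admissible problems. By Theorem 2.8 and the symmetry $W\mapsto-W$, it suffices to show that $\sup\mathbf EW_\tau^q=\gamma_q$ over stopped bridges, for $q=1,2$.

Write $W_t=(1-t)\mathsf B_s$, where $s=t/(1-t)$ and $\mathsf B$ is a Brownian motion. Put

$$M_t=(1-t)^{q/2}\,\psi_q\big(W_t/\sqrt{1-t}\big),\qquad 0\le t<1.$$

The substitution $\theta=a/\sqrt{1-t}$ shows that $M_t$ is a mixture of the martingales $\exp(\pm a\mathsf B_s-a^2s/2)$. Thus $M$ is a positive martingale with $M_0=1$. Also $W_t^q\le\gamma_qM_t$ and $W_1=0$.

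For a simple rule it follows that $\mathbf EW_\tau^q\le\gamma_q\mathbf E[M_\tau;\tau<1]\le\gamma_q$. The bound extends to $\mathcal B$ by Lemma 2.7, since $|W_\tau|\le\sup_t|W_t|$ gives uniform integrability.

Let $z_q$ attain the maximum defining $\gamma_q$. Stop when $(W_t/\sqrt{1-t})^q$ first reaches $z_q^q$. This happens before time 1 almost surely, since $W_t/\sqrt{1-t}=\mathsf B_s/\sqrt{1+s}$ is unbounded above. Until then $M\le\psi_q(z_q)$. Hence $\mathbf EW_\tau^q=\gamma_q\mathbf EM_\tau=\gamma_q$. Q.E.D.

By (1), $\mathbf E[R-S/l]=\mathbf ER^{(l)}-\mathbf ER^{(l-1)}$. So the largest change in the expected margin error which one additional example can cause is $(\gamma_1+o(1))/\sqrt l$, in either direction. The examples also apply to the classification error.

**Corollary 2.10.** *Over admissible SVM problems with any one margin cost and either choice of kernel, with $n$ and $\lambda$ unrestricted,*

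$$\sup\mathbf E\big[R^{(l)}_{clas}-S^{(l)}/l\big]=\frac{\gamma_1+o(1)}{\sqrt l},\qquad \sup\big(\mathbf ER^{(l)}_{clas}-\mathbf ER^{(l-1)}_{clas}\big)\ge\frac{\gamma_1-o(1)}{\sqrt l}.$$

**Proof.** The upper bound follows from $R_{clas}\le R$ and Corollary 2.9. For both lower bounds, apply Theorem 2.8(b) to a law with $\mathbf EW_\tau=-\gamma_1$. Then use (7), (1) and the last assertion of that theorem. Q.E.D.

## 3 Brief Discussion of Results

**The shift in sample size.** The size $l-1$ in (1) and in Vapnik's bound cannot be replaced by $l$ at a cost of order $1/l$. The worst-case cost is $(\gamma_1+o(1))/\sqrt l$, already for the squared hinge cost and the Gaussian kernel. Learning curves of empirical risk minimizers are known not to be monotone in general [15]. For the margin error of kernel machines, Corollary 2.9 gives their steepest possible slope to leading order.

**Comparison with a test set.** An independent test set of size $l$ estimates $R$ with worst-case mean squared error $1/(4l)$. By this measure, counting support vectors is asymptotically worth a test set of size $l/(4\gamma_2)\approx0.58\,l$.

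**Relation to one-sided certificates.** For prescribed levels $u_j$, the event $\tau>u_K$ implies $U_{j+1}>u_j$ for some $j$. So Theorem 2.3 recovers the bound of [3, Theorem 1] for our machines. That theorem also covers rules with non-unique support sets, which ours does not. Theorem 2.3, in turn, bounds the expectation of every bounded measurable function of $(S,R)$ by the value of an optimal stopping problem.

The representation is not a consequence of the leave-one-out property alone. The cyclic example of [3, Proposition 2] has that property and violates the bound. The additional ingredient here is Lemma 2.1(c).

**Differentiable costs.** For these costs, Theorem 2.3 needs neither analyticity, nor a density, nor $l<\dim\mathcal H$, provided $S$ is read as the number of training margin errors. Indeed, (3) then prescribes the coefficients, and Lemma 2.1(b) holds as before. In the proof of (c), the equality $f_B=f_{B'}$ gives $B\subset B'$, since all examples of $B$ are margin errors. Then $J(B)\ge J(B')$ forces $B=B'$.

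**What remains open.** A regularized bias is covered by adding a constant to the kernel, but we have not treated an unregularized one. At fixed $l$, Theorem 2.6 reaches only rules with at most $\sqrt l/2$ support vectors. For denser rules our converse is the asymptotic Theorem 2.8. The extremal examples have dimension growing with $l$, and we do not know the best constants in a fixed input dimension with the Gaussian kernel.
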